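# Wild Bootstrap for Kernel Regression on a Gaussian Functional Covariate: Bias Inflation, a Sharp Threshold for Bandwidth Selection, and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the wild bootstrap for the uniform-kernel regression estimator at almost every curve. The covariate is an infinite-dimensional Gaussian element of a Hilbert space, the regression operator belongs to a smooth Fourier class, and the errors are bounded. Under a mild condition on the eigenvalues, an oversmoothed pilot with kernel $(1-u^2)_+^p$ multiplies the leading bias by an explicit factor. This factor is comparable to the ratio of the effective dimensions at the two bandwidths. For eigenvalues $\lambda_j\sim c_0j^{-\alpha}$, as for Brownian motion, it diverges for every such pilot.

For these eigenvalues, and where the leading bias coefficient is nonzero, three results follow. Bootstrap intervals have coverage tending to zero whenever the bias is at least of the order of the standard deviation. The bandwidth selector of Ferraty, Mas and Vieu, run over $\log n$ to $\sqrt n$ neighbours, is asymptotically optimal if and only if the pilot bandwidth is of smaller order than the square root of the optimal bandwidth. A Gaussian-kernel pilot whose bandwidth depends only on $n$ selects the optimal number of neighbours and gives asymptotically exact intervals there.

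*Key words:* Bandwidth selection, Bootstrap, Functional data analysis, Gaussian measure, Small ball probability.

*2010 MSC:* Primary: 62G08, 62G09. Secondary: 60G15, 62G20.

## 1. Introduction

Kernel smoothing is the basic tool of nonparametric regression on curves (see Ferraty and Vieu [8]). Its use requires a bandwidth and a measure of uncertainty. Both depend on the bias, which is hard to estimate directly, and the wild bootstrap is the usual way around this difficulty.

Let $\{Y_i,\mathcal X_i\}_{i=1}^n$ be independent copies of $(Y,\mathcal X)$, where $\mathcal X$ takes values in a Hilbert space $\mathcal E$ and $Y=r(\mathcal X)+\varepsilon$. At a curve $\chi$ we consider
$$\hat r_n(\chi,h)=\frac{\sum_iY_i\,\mathbf 1\{\|\mathcal X_i-\chi\|<h\}}{\sum_i\mathbf 1\{\|\mathcal X_i-\chi\|<h\}},\qquad 0/0=0. \tag{1}$$
The wild bootstrap generates new responses around a pilot estimator with a larger bandwidth $b$. In finite dimension, Härdle and Marron [9] showed that this oversmoothing allows the bootstrap to reproduce the bias.

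Ferraty, Mas and Vieu [6] carried the method over to functional data and proposed to choose $h$ by minimizing the bootstrap mean squared error. They left the justification of this selector open. Slaoui [15] adapted it to recursive relative regression and recorded that the question was still open. Bandwidths attaining minimax rates have been obtained by a different method in Chagny and Roche [4].

The bootstrap distribution was shown to be consistent, with $h/b\to0$, by Ferraty, Van Keilegom and Vieu [7]; see also [10, 15]. Write $F_x(u)=\Pr(\|\mathcal X-x\|<u)$. These works assume that $F_x(u)/F_\chi(u)\to1$ as $x\to\chi$, uniformly in small $u$. This cannot hold for the norm of an infinite-dimensional Hilbert space. Indeed, for an orthonormal sequence $(e_j)$ and small $u$, the disjoint balls of radius $u$ centred at $\chi+3ue_j$ would each have mass at least $F_\chi(u)/2$. Azaïs and Fort [1] made a related observation about another common assumption. Thus these results do not cover Brownian motion in $L^2$.

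This paper treats Gaussian covariates and smooth regression operators, under the assumptions of Section 2. Its first purpose is to compute the bias that the bootstrap produces. For compactly supported pilots with $h/b\to0$ and polynomially decreasing eigenvalues, it is of larger order than the true bias wherever the leading coefficient of the latter is nonzero. The second purpose is to answer the question of [6] in that case: the selector is optimal exactly when $b^2$ is negligible compared with the optimal bandwidth. The third is to show that changing the pilot kernel repairs both inference and selection.

Exponential tilting and Laplace inversion are classical tools for small balls (Lifshits [11], Rozovskii [14]). Balls with random centres were studied by Dereich [5]. Mas [12] brought the saddle point into the risk analysis of functional regression, and his work is the closest antecedent of Proposition 1. The bootstrap involves two successive smoothings, so we also need second derivatives of ball averages with respect to their centre. The new effect appears in these derivatives.

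Section 2 states the results and Section 3 specializes them. Section 4 concludes, and Appendix A contains the proofs.

## 2. Assumptions and main results

We write $B(\chi,h)$ for the open ball and $F=F_\chi$. The letters $c,C$ denote positive constants, and $\asymp$ means that a ratio is bounded above and below. We use the following assumptions.

**(A1)** $\mathcal E$ is a separable, infinite-dimensional real Hilbert space and $\mathcal X$ is centred Gaussian. Its covariance $\Lambda$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sum_{l>j}\lambda_l\le Cj\lambda_j$. We put $x_j=\langle x,e_j\rangle$.

**(A2)** $r(x)=\int e^{i\langle\Lambda\omega,x\rangle}\nu(d\omega)$ for a complex Borel measure $\nu$ on $\mathcal E$ with $\int(1+\|\omega\|)^4\,d|\nu|<\infty$.

**(A3)** $\mathrm E[\varepsilon|\mathcal X]=0$, $|\varepsilon|\le C$, and $\mathrm E[\varepsilon^2|\mathcal X=x]$ is continuous and positive. Its value at $\chi$ is $\sigma^2$.

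**(A4)** The scores $z_j=\chi_j/\sqrt{\lambda_j}$ satisfy $l^{-1}\sum_{j\le l}z_j^2\to1$ and $\int\sup_l|\sum_{j\le l}\omega_jz_j|\,d|\nu|<\infty$.

**(A5)** $\lambda_j\sim c_0j^{-\alpha}$ for some $c_0>0$ and $\alpha>1$.

Assumption (A4) holds for almost every $\chi$ under the law of $\mathcal X$, by the strong law, Doob's inequality and Fubini's theorem. Its second half is used only in Theorem 4. Assumption (A5) is imposed only where stated.

**Example 1.** Assumption (A2) holds for $r(x)=\exp(-\|\Lambda^{3/2}(x-x_0)\|^2/2)$, which depends on all coordinates. It holds for $r(x)=\phi(\langle v_1,x\rangle,\dots,\langle v_q,x\rangle)$ when $\phi$ is a Schwartz function and the $v_l$ lie in the range of $\Lambda$. It is stable under sums and products. Proposition 1 and Theorems 1–3 involve only the values of $r$ near $\chi$. They therefore cover every $\phi\in C^\infty$, including linear $\phi$.

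**Definition 1.** For $\tau>0$ and $x\in\mathcal E$, let
$$a_j(\tau)=\frac{\tau\lambda_j}{1+\tau\lambda_j},\qquad N(\tau)=\sum_ja_j(\tau)^2,\qquad m(\tau,x)=\sum_j\Big\{\frac{a_j(\tau)}\tau+(1-a_j(\tau))^2x_j^2\Big\}.$$
For small $h$, let $t(h,x)$ be the unique solution of $m(\tau,x)=h^2$, and put $t(h)=t(h,\chi)$. The *effective dimension* at scale $h$ is $d(h)=N(t(h))$.

Let $P_h$ denote expectation given $\mathcal X\in B(\chi,h)$, and set
$$\mathcal B(h)=P_hr(\mathcal X)-r(\chi),\qquad L=\mathcal Lr(\chi)=\tfrac12\operatorname{tr}D^2r(\chi)-\langle\chi,\Lambda^{-1}\nabla r(\chi)\rangle .$$

**Proposition 1 (Bias of $\hat r_n$).** *Under (A1), (A2) and (A4), as $h\to0$,*
$$\mathcal B(h)=\frac{L+o(1)}{t(h)},\qquad t(h)h^2\asymp d(h)\to\infty .$$
*If (A5) also holds, then $t(h)\sim c\,h^{-2\alpha/(\alpha-1)}$ and $-\log F(h)\sim(\alpha-1)t(h)h^2/2$.*

### 2.1. Wild bootstrap method

For a weight function $\mathcal K$, define the pilot estimator and its population version by
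$$\tilde r_n(x)=\frac{\sum_iY_i\,\mathcal K(\|\mathcal X_i-x\|)}{\sum_i\mathcal K(\|\mathcal X_i-x\|)},\qquad \bar r(x)=\frac{\mathrm E[r(\mathcal X)\mathcal K(\|\mathcal X-x\|)]}{\mathrm E\,\mathcal K(\|\mathcal X-x\|)} .$$
We call the pilot *compact* if $\mathcal K(u)=(1-u^2/b^2)^p\,\mathbf 1\{u<b\}$, with $p\ge0$ fixed and $b$ nonrandom. The case $p=0$ is the uniform kernel, and $p=1$ is the quadratic kernel used in the applications of [6, 15].

*Step 1.* Compute the residuals $\hat\varepsilon_i=Y_i-\tilde r_n(\mathcal X_i)$, as in [7].

*Step 2.* Put $Y_i^*=\tilde r_n(\mathcal X_i)+\hat\varepsilon_i\xi_i$. The $\xi_i$ are i.i.d. and independent of the sample $\mathcal S$, with mean $0$, variance $1$ and finite third absolute moment.

*Step 3.* Compute $\hat r_n^*(\chi,h)$ from (1) with the responses $Y_i^*$.

The population version of the bootstrap bias is $\mathcal B^*(h)=P_h\bar r(\mathcal X)-\bar r(\chi)$. Write $t=t(h)$ and $\theta=t(b)$, and let
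$$\kappa=\kappa(h,b)=\frac{\sum_j(1-a_j(\theta))^2a_j(t)^2}{\sum_ja_j(\theta)^2(3-2a_j(\theta))}.$$

**Theorem 1 (Bias inflation).** *Assume (A1), (A2) and (A4), and let the pilot be compact. As $b\to0$ and $h/b\to0$,*
$$\mathcal B^*(h)=(1+\kappa)\,\frac{L+o(1)}t .$$
*Moreover $1+\kappa\asymp d(h)/d(b)$, and $\kappa\to0$ if and only if $d(h)/d(b)\to1$. Under (A5),*
$$\kappa\sim\frac\alpha{\alpha+1}\Big(\frac bh\Big)^{2/(\alpha-1)}\to\infty. \tag{2}$$

**Remark 1.** The intuition is as follows. The neighbours of a typical curve are closer to the mean than the curve itself, by an amount of order $h^2$ in squared norm. This is the centrality effect behind "hubness" [13]. A ball of radius $b$ around a more central curve smooths more strongly, so the pilot is more biased at the neighbours than at $\chi$. The bootstrap attributes this difference to $\hat r_n$. The difference is of order $h^2/d(b)$, while the true bias is of order $h^2/d(h)$.

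Let $\Delta_n$ be the Kolmogorov distance between the law of $\hat r_n(\chi,h)-r(\chi)$ and the law of $\hat r_n^*(\chi,h)-\tilde r_n(\chi)$ given $\mathcal S$. With $q^*$ the quantiles of the latter, the bootstrap interval of level $1-\gamma\in(0,1)$ is
$$I_n(h)=[\hat r_n(\chi,h)-q^*_{1-\gamma/2},\ \hat r_n(\chi,h)-q^*_{\gamma/2}].$$

**Theorem 2 (Validity).** *Assume (A1)–(A4) and $L\neq0$. Let the pilot be compact, and let the nonrandom bandwidths satisfy $b\to0$, $h/b\to0$ and $nF(h)\to\infty$. Suppose that (A5) holds or that $nF(h)=O(t^2)$.*

1. *$\Delta_n\to0$ in probability if and only if $\kappa\sqrt{nF(h)}/t\to0$.*
2. *If $\kappa\sqrt{nF(h)}/t\to\infty$, then $\Delta_n\to1$ in probability and $\Pr(r(\chi)\in I_n(h))\to0$.*

The ratio of bias to standard deviation is of order $\sqrt{nF(h)}/t$. The next result concerns the case where it does not vanish, which is the case the pilot is designed for.

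**Corollary 1.** *Assume (A1)–(A4), $L\ne0$ and $h=h_n\to0$. Consider compact pilots with $b\to0$ and $h/b\to0$.*

1. *If (A5) holds and $\liminf nF(h)/t^2>0$, the coverage of $I_n(h)$ tends to zero for every such pilot.*
2. *If $nF(h)\asymp t^2$, some such pilot gives $\Delta_n\to0$ in probability if and only if $\tau\mapsto\#\{j:\lambda_j\ge1/\tau\}$ is slowly varying at infinity.*

### 2.2. Bandwidth selection

As in [6, 15], the candidate bandwidths are defined through nearest neighbours. Let $h_{(k)}$ be the distance from $\chi$ to its $(k+1)$th nearest curve, so that $B(\chi,h_{(k)})$ contains $k$ curves. Put
$$MSE(k)=\mathrm E[(\hat r_n(\chi,h_{(k)})-r(\chi))^2\,|\,\mathcal X_1,\dots,\mathcal X_n],$$
$$MSE^*(k)=\mathrm E[(\hat r^*_n(\chi,h_{(k)})-\tilde r_n(\chi))^2\,|\,\mathcal S].$$
Let $k^{\rm opt}$ and $k^*$ minimize these two functions over $\log n\le k\le\sqrt n$. Thus $k^*$ is the selector of [6], with the residuals of Step 1 and the exact bootstrap expectation. Define $h^\circ$ by $nF(h^\circ)=1$, and put $\mathcal B_n=L/t(h^\circ)$. For random quantities, $\sim$ means that the ratio tends to one in probability.

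**Theorem 3 (Sharp threshold).** *Assume (A1)–(A5) and $L\ne0$. Then*
$$k^{\rm opt}\sim\frac{\sigma^2\log n}{2\alpha\mathcal B_n^2},\qquad h_{(k^{\rm opt})}\sim h^\circ,\qquad MSE(k^{\rm opt})\sim\mathcal B_n^2 .$$
*For a compact pilot with $b\to0$ and $h^\circ/b\to0$, put $\kappa_n=\kappa(h^\circ,b)$. Then*
$$\frac{k^*}{k^{\rm opt}}\sim\frac{\alpha}{(\alpha-1)\kappa_n^2}\to0,\qquad \frac{MSE(k^*)}{MSE(k^{\rm opt})}\sim1+\frac{2(\alpha-1)\kappa_n^2}{\log n}. \tag{3}$$
*The last ratio tends to $1$ if and only if $b/\sqrt{h^\circ}\to0$, and it tends to infinity if $b/\sqrt{h^\circ}\to\infty$. The realized error satisfies*
$$\hat r_n(\chi,h_{(k^*)})-r(\chi)=\mathcal B_n\Big\{1+o_P(1)+\kappa_n\sqrt{\tfrac{2(\alpha-1)}{\log n}}\;\mathcal Z_n\Big\},\qquad\mathcal Z_n\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{4}$$

### 2.3. A Gaussian pilot

At the optimal bandwidth, the bias is of order $\sqrt{\log n}$ standard deviations. Valid inference there needs more than $\mathcal B^*/\mathcal B\to1$. The required accuracy is achieved by
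$$\mathcal K(u)=\exp(-\eta_nu^2/2),\qquad\eta_n=\log n\,\log\log n. \tag{5}$$

**Theorem 4.** *Assume (A1)–(A4) and use the pilot (5).*

1. *Let $h\to0$ be nonrandom, with $nF(h)\to\infty$ and $nF(h)=O(t^2d(h))$. Then $\Delta_n\to0$ in probability and $\Pr(r(\chi)\in I_n(h))\to1-\gamma$.*
2. *If (A5) holds and $L\neq0$, then*
$$k^*\sim k^{\rm opt},\qquad MSE(k^*)\sim MSE(k^{\rm opt}),\qquad\Pr\big(r(\chi)\in I_n(h_{(k^*)})\big)\to1-\gamma .$$

## 3. Applications

### 3.1. Brownian motion

For Brownian motion in $L^2[0,1]$, $\lambda_j=\pi^{-2}(j-1/2)^{-2}$ and $\sum_ja_j(\tau)\sim\sqrt\tau/2$. When $L\ne0$, Proposition 1 and (16) below give
$$\mathcal B(h)\sim\tfrac{16}9Lh^4,\qquad (h^\circ)^2\sim\frac9{32\log n}.$$
For the compact pilots of Theorems 1 and 3,
$$\frac{\mathcal B^*(h)}{\mathcal B(h)}\sim\frac23\Big(\frac bh\Big)^2,\qquad\frac{MSE(k^*)}{MSE(k^{\rm opt})}\sim1+\frac{8192}{729}\,b^4\log n .$$
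Among these pilots, the selector is optimal exactly when $b=o((\log n)^{-1/4})$. All of this already occurs for $r(x)=\langle x,e_1\rangle$, where $L=-\pi^2\chi_1/4\neq0$ almost surely.

For comparison, if $\lambda_j=e^{-j}$, then $d(h)\sim2\log(1/h)$. In that case $\kappa\to0$ exactly when $\log b\sim\log h$.

### 3.2. Relative regression

The target in [15] is $g_1/g_2$, where $g_l(x)=\mathrm E[Y^{-l}|\mathcal X=x]$. Suppose that both $g_l$ satisfy (A2) and that $g_2(\chi)>0$. Put $L'=\{(g_2\mathcal Lg_1-g_1\mathcal Lg_2)/g_2^2\}(\chi)$. Applying Proposition 1 and Theorem 1 to each $g_l$ and linearizing the ratio gives
$$\frac{P_hg_1}{P_hg_2}-\frac{g_1}{g_2}(\chi)=\frac{L'+o(1)}t,\qquad\frac{P_h\bar g_1}{P_h\bar g_2}-\frac{\bar g_1}{\bar g_2}(\chi)=(1+\kappa)\frac{L'+o(1)}t .$$
The population bias of nonrecursive relative regression is thus inflated by the same factor.

## 4. Conclusion

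In the setting studied here, a compact oversmoothed pilot reproduces a nonzero leading bias only if the effective dimension is asymptotically the same at both bandwidths. This never happens under (A5). The bootstrap selector nevertheless remains optimal in risk up to the threshold $b\asymp\sqrt{h^\circ}$, and the pilot (5) restores both selection and inference.

The results are asymptotic, and under (A5) the scales involved are logarithmic in $n$. We have not treated non-Gaussian covariates, rough regression operators, pilot bandwidths that vary with the centre, or recursive estimators.

## A. Proofs

We first give four technical lemmas. Sequences such as $a=(a_j)$ act on $\mathcal E$ as diagonal operators. We use Gaussian integration by parts and three standard facts [3]. If a Gaussian vector has covariance at most $I/\tau$, then:

- $\operatorname{var}f\le\tau^{-1}\mathrm E\|\nabla f\|^2$;
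- $\Pr(|f-\mathrm Ef|>y)\le2e^{-\tau y^2/2}$ for 1-Lipschitz $f$;
- $\mathrm Ef^4\le C(\mathrm Ef^2)^2$ for polynomials $f$ of degree two.

Put $S_x=\|\mathcal X-x\|^2/2$, and let $\mathrm E_{\tau,x}$ be expectation under the law with density proportional to $e^{-\tau S_x}$. Under this law, with $a=a(\tau)$, the coordinates of $\mathcal X-x$ are independent $\mathcal N(-(1-a_j)x_j,\ a_j/\tau)$. This is the usual Gaussian conjugacy (see, e.g., [16]). Hence $\mathrm E_{\tau,x}S_x=m(\tau,x)/2$, and
$$V(\tau,x):=\operatorname{var}_{\tau,x}(\tau S_x)=-\tfrac12\tau^2\partial_\tau m(\tau,x)=\tfrac12N(\tau)+\tau\sum a_j(1-a_j)^2x_j^2 .$$
We often use the identity $\tau(1-a_j)\chi_j^2=a_jz_j^2$.

**Lemma 1.** *As $\tau\to\infty$, $N(\tau)\to\infty$ and $\sum a_j(\tau)\asymp N(\tau)$. For a polynomial $\Pi$ with $\Pi(0,0)=0$, uniformly in $\tau'\le\tau$,*
$$\sum\Pi(a_j(\tau'),a_j(\tau))(z_j^2-1)=o(N(\tau)). \tag{6}$$
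*Furthermore,*
$$\tau m(\tau,\chi)\sim\sum a_j(2-a_j)\asymp N(\tau),\qquad2V(\tau,\chi)\sim\sum a_j^2(3-2a_j)\asymp N(\tau), \tag{7}$$
*and $(h/b)^C\le t(b)/t(h)\le h/b$ for small $h<b$. If $b\to0$ and $\|x-\chi\|=o(b)$, then $t(b,x)\sim t(b)$ and $V(t(b,x),x)\sim V(t(b),\chi)$.*

*Proof.* Let $l=\#\{j:\tau\lambda_j\ge1\}$. Then $N(\tau)\ge l/4$, and (A1) gives $\sum a_j\le l+\tau\sum_{j>l}\lambda_j\le Cl$.

By (A4) and summation by parts, every summable nonincreasing sequence $0\le c_j\le1$ satisfies $|\sum c_j(z_j^2-1)|\le\epsilon\sum c_j+C_\epsilon$ for each $\epsilon>0$. Applying this to each monomial gives (6), and (7) follows. Consequently $c\le-\tau\partial_\tau m/m\le2$ at $\chi$ for large $\tau$; the upper bound uses $V\le\tau m$. Integration gives the bounds on $t(b)/t(h)$.

Finally, $\sqrt m$ is 1-Lipschitz in $x$, so $t(b,x)=t(b+o(b))\sim t(b)$. The function $\sqrt V$ is $\sqrt\tau$-Lipschitz in $x$, and $t(b)b^2\asymp V(t(b),\chi)$. Multiplying $\tau$ by $1+o(1)$ multiplies all $a_j$ and $1-a_j$ by $1+o(1)$, uniformly in $j$. This proves the last claim. ∎

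Let $\varphi_\omega(x)=e^{i\langle\Lambda\omega,x\rangle}$. For $\operatorname{Re}w>0$, Gaussian integration gives
$$Z(w,x):=\mathrm Ee^{-wS_x}=\prod(1+w\lambda_j)^{-1/2}\exp\Big(-\frac12\sum\frac{wx_j^2}{1+w\lambda_j}\Big)$$
and $\mathrm E[\varphi_\omega(\mathcal X)e^{-wS_x}]=Z\varphi_\omega(x)e^{q_\omega}$, where
$$q_\omega(w,x)=-\sum\frac{\lambda_j}{1+w\lambda_j}\Big(i\omega_jx_j+\frac{\lambda_j^2\omega_j^2}2\Big).$$
Write $w=\tau(1+iu)$ with $u\in\mathbb R$, and put
$$g(w,x)=\int\varphi_\omega(x)(e^{q_\omega}-1)\,d\nu,\qquad\Theta(u)=\sup_\omega|e^{q_\omega}|\ge1 .$$
For a radius $b$, let $s=b^2/2$, $W=\tau(s-S_x)$ and $G(u)=\mathrm E_{\tau,x}e^{iuW}=e^{i\tau us}Z(w,x)/Z(\tau,x)$. Define
$$\mathsf M[f]=\frac{\int f(u)G(u)(1+iu)^{-p-1}du}{\int G(u)(1+iu)^{-p-1}du}.$$
Let $\mathsf C[\cdot,\cdot]$ and $\mathsf C[\cdot,\cdot,\cdot]$ be the covariance and third joint cumulant formed from $\mathsf M$. They are multilinear and unchanged by adding constants to their arguments.

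**Lemma 2.** *Let $b\to0$, $\|x-\chi\|=o(b)$, $\tau=t(b,x)$ and $V=V(\tau,x)$. The compact pilot satisfies $\bar r(x)-r(x)=\mathsf M[g]$. Moreover,*
$$\mathsf M[u]=O(V^{-1}),\quad\mathsf M[u^2]\sim V^{-1},\quad\mathsf M[u^3]=O(V^{-2}),\quad|\mathsf M[f]|\le C_lV^{-l/2}\ \text{ if }|f|\le|u|^l\Theta, \tag{8}$$
$$\mathrm E_{\tau,x}[W^pe^{-W}\mathbf 1\{W>0\}]\sim\Gamma(p+1)(2\pi V)^{-1/2}. \tag{9}$$

*Proof.* The quantity $|Ge^{q_\omega}|$ is a product of terms $|\mathrm E\exp(ic_j\xi-iua_j\xi^2/2)|$, with $c_j$ real and $\xi$ standard normal. Therefore
$$|G|\Theta\le\prod(1+u^2a_j^2)^{-1/4}\le(1+u^2)^{-N(\tau)/4}. \tag{10}$$
In particular $S_x$ has a density. The Fourier transform of $y^pe^{-y}\mathbf 1\{y>0\}$ is $\Gamma(p+1)(1+iu)^{-p-1}$. Fourier inversion gives
$$\mathrm E_{\tau,x}[r(\mathcal X)W^pe^{-W}\mathbf 1\{W>0\}]=\frac{\Gamma(p+1)}{2\pi}\int(r(x)+g)\,G\,(1+iu)^{-p-1}du,$$
and likewise with $r=1$, $g=0$. The factor $e^{-W}$ undoes the tilting, so the ratio of these two expressions is $\bar r(x)$. This identity holds for every large $\tau$. We may therefore keep $\tau$ fixed when differentiating it in $x$ or $s$.

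For $\tau=t(b,x)$, $W$ is centred with variance $V\asymp N(\tau)$. Since $|1+w\lambda_j|\ge1+\tau\lambda_j$,
$$|(\log G)'''|\le\sum a_j^3+3\tau\sum a_j^2(1-a_j)^2x_j^2\le3V.$$
Using (10) and $V\ge N(\tau)/2$, we obtain
$$|G(1+iu)^{-p-1}-e^{-Vu^2/2}|\le C(V|u|^3+|u|)(1+u^2)^{-N(\tau)/4}.$$
The integral of $|u|^l$ times the right side is $O(V^{-l/2-1})$. This gives (9) and the first three estimates in (8). The fourth follows from (10). ∎

Lemma 2 also applies to $P_h$, with radius $h$, $x=\chi$ and $p=0$. Below, $D$ denotes differentiation in $x$.

**Lemma 3.** *Uniformly for bounded $x$, $\tau\ge1$ and $u\in\mathbb R$,*
$$g(w,x)=g(\tau,x)+i\tau u\,\partial_wg(\tau,x)+O(u^2\Theta/\tau),$$
$$|Dg[v]|\le C\Theta\|a(\tau)v\|/\tau,\qquad|D^2g[v,v']|\le C\Theta\|v\|\|v'\|/\tau,$$
$$|Dg(w,x)[v]-Dg(\tau,x)[v]|\le C|u|\Theta\|v\|/\tau .$$
*The constants depend on $\nu$ only through the moment in (A2). As $\tau\to\infty$ and $x\to\chi$, we have $\tau g(\tau,x)\to L$ and $\tau^2\partial_wg(\tau,x)\to-L$.*

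*Proof.* We have $|\lambda_j/(1+w\lambda_j)|\le a_j/\tau$ and $\lambda_j\le Ca_j$. For $l=0,1,2$, it follows that
$$|\partial_w^lq_\omega|\le\frac{C(1+\|\omega\|)^2}{\tau^{l+1}},\qquad|\partial_w^lDq_\omega[v]|\le\frac{C\|\omega\|\|av\|}{\tau^{l+1}},\qquad|D\varphi_\omega[v]|\le C\|\omega\|\|av\| .$$
Also $D^2q_\omega=0$. On the triangle with vertices $0$, $q_\omega(\tau,x)$ and $q_\omega(w,x)$, the exponential function is bounded by $\Theta$. Taylor's formula and the product rule give the stated bounds for each $\omega$, with a factor at most $C(1+\|\omega\|)^4$. We integrate them against $|\nu|$. The limits follow by dominated convergence, since
$$L=-\int\varphi_\omega(\chi)\big(i\langle\omega,\chi\rangle+\|\Lambda\omega\|^2/2\big)\,d\nu. \qquad∎$$

From now on, write
$$U=\mathcal X-\chi,\quad S=S_\chi,\quad s=h^2/2,\quad A=a(t),\quad d=d(h),\quad V_h=V(t,\chi),\quad\mathrm E_t=\mathrm E_{t,\chi}.$$
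Thus $V_h\asymp d\asymp th^2$. Put $\psi_v=e^{t(S-v)}\mathbf 1\{S<v\}$.

**Lemma 4.** *Let $h\to0$, and let $s'=h'^2/2\in[s,s+1/t]$. Then $\mathrm E_t\psi_{s'}\ge cd^{-1/2}$, and every 1-Lipschitz function $f$ of $U$ satisfies*
$$P_{h'}(f-\mathrm E_tf)^2\le Ct^{-1}\log d=o(h^2). \tag{11}$$
*Moreover $P_h[(t(s-S))^l]\to l!$ for $l=1,2$, and, uniformly in $j$,*
$$\frac{d\log F}{ds}\sim t,\qquad\frac{d\mathcal B}{ds}=\frac{L+o(1)}{V_h}, \tag{12}$$
$$P_hU_j=-(1-A_j)\chi_j(1+o(1)),\qquad\frac{d}{ds}P_hU_j=-\frac t{V_h}A_j(1-A_j)\chi_j(1+o(1)). \tag{13}$$

*Proof.* We have $P_{h'}f=\mathrm E_t[f\psi_{s'}]/\mathrm E_t\psi_{s'}$ and $e^{-1}\psi_s\le\psi_{s'}\le1$. The lower bound and the two moments follow from (9). The $P_{h'}$-probability that $|f-\mathrm E_tf|>y$ is then at most $\min(1,C\sqrt d\,e^{-ty^2/2})$. Integration gives (11).

Differentiating the inversion formula in $s$ gives $d\log F/ds=\mathsf M[w]$ and $d\mathsf M[f]/ds=\mathsf C[f,itu]$. So (12) follows from (8) and Lemma 3. Inversion also gives $P_hU_j=-\chi_j\mathsf M[(1+w\lambda_j)^{-1}]$. Since
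$$(1+w\lambda_j)^{-1}=(1-A_j)\{1-iuA_j+O(u^2A_j)\},$$
(13) follows from (8). ∎

By (12) and Lemma 1,
$$\log\{F(2h)/F(h)\}\ge c\,th^2\to\infty. \tag{14}$$

### A.1. Proof of Proposition 1

Lemmas 2 and 3 give
$$\mathcal B(h)=\mathsf M[g]=g(t,\chi)+O(1/(td))=(L+o(1))/t, \tag{15}$$
and (7) gives $th^2\asymp d$.

Under (A5), Riemann sums give $\sum a_j(\tau)^l\sim(c_0\tau)^{1/\alpha}\int_0^\infty(1+y^\alpha)^{-l}dy$. Passing from $l$ to $l+1$ multiplies the integral by $1-1/(l\alpha)$. With $J=\sum a_j(t)$, (7) becomes
$$d\sim(1-\alpha^{-1})J,\qquad th^2\sim(1+\alpha^{-1})J,\qquad2V_h\sim(1-\alpha^{-2})J. \tag{16}$$
Hence $t\sim ch^{-2\alpha/(\alpha-1)}$. Integrating (12) yields
$$-\log F(h)\sim(\alpha-1)ts\sim\alpha V_h. \tag{17}$$
∎

### A.2. Proof of Theorem 1

Put $Q=\bar r-r$, $a=a(\theta)$, $T=(1-a)^2$, $V_b=V(\theta,\chi)$ and $\zeta=T\chi/b$. Note that $\|\zeta\|\le\|(1-a)\chi\|/b\le1$.

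**Lemma 5.** *Uniformly for $x\in B(\chi,2h)$ and $v,v'\in\mathcal E$, we have $\|\nabla Q(x)\|=o(1)$ and*
$$V_b\,DQ(\chi)[v]=-L\langle T\chi,v\rangle+o\Big(\sum|\chi_jv_j|\Big)+O(V_b\|av\|/\theta), \tag{18}$$
$$V_b\,D^2Q(x)[v,v']=-L\langle Tv,v'\rangle+o(\|v\|\|v'\|)+O\big(|\langle\zeta,v\rangle|\|v'\|+|\langle\zeta,v'\rangle|\|v\|\big). \tag{19}$$

*Proof.* Fix $\tau=t(b,x)$, $V=V(\tau,x)$ and $T_\tau=(1-a(\tau))^2$. Then $\tau b^2\asymp V$. Subtract from $D\log Z[v]$ and $D^2\log Z[v,v']$ their values at $u=0$. The results are
$$\ell_v=-i\tau u\sum\frac{(1-a_j(\tau))^2x_jv_j}{1+iua_j(\tau)}=-i\tau u\langle T_\tau x,v\rangle+O(\tau u^2|v|_x),$$
$$\ell_{vv'}=-i\tau u\langle T_\tau v,v'\rangle+O(\tau u^2\|v\|\|v'\|),$$
where $|v|_x=\sum(1-a_j(\tau))^2|x_jv_j|\le b\|v\|$. By (10) and Lemma 3 we may differentiate $Q=\mathsf M[g]$ under the integrals:
$$DQ[v]=\mathsf M[Dg[v]]+\mathsf C[g,\ell_v],$$
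$$D^2Q[v,v']=\mathsf M[D^2g[v,v']]+\mathsf C[Dg[v],\ell_{v'}]+\mathsf C[Dg[v'],\ell_v]+\mathsf C[g,\ell_{vv'}]+\mathsf C[g,\ell_v,\ell_{v'}].$$
Up to an additive constant, $g=-iu(L+o(1))/\tau+O(u^2\Theta/\tau)$, where the $o(1)$ does not depend on $u$. By (8),
$$\mathsf C[g,\ell_v]=-L\langle T_\tau x,v\rangle/V+o(|v|_x/V).$$
This proves (18) and the bound $\|\nabla Q\|\le C(1/\tau+b/V)$.

Now take unit vectors $v,v'$ and consider the five terms of $D^2Q$. The first is $O(1/\tau)=O(b^2/V)$. The next two are $O(b/V)$, by the last bound of Lemma 3. The fourth is $-L\langle T_\tau v,v'\rangle/V+o(1/V)$.

Expand the fifth by multilinearity. By (8), $\mathsf C[u,u,u]=O(V^{-2})$, and every other term has degree at least four in $u$. Terms containing the remainders of both $\ell_v$ and $\ell_{v'}$ have degree at least five. The fifth term is therefore
$$O\big(\tau bV^{-2}\{|\langle T_\tau x,v\rangle|+|\langle T_\tau x,v'\rangle|\}+\tau b^2V^{-5/2}\big).$$
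Lemma 1 gives $V\sim V_b$, $\|T_\tau-T\|\to0$ and $\|T_\tau x-T\chi\|=o(b)$. This proves (19). ∎

Suppose that $|v_j|\le C(1-A_j)|\chi_j|$. Then $\sum|\chi_jv_j|\le Ct^{-1}\sum A_jz_j^2=O(h^2)$. Since $a(1-A)=(\theta/t)A(1-a)$, we also have $\|av\|/\theta\le Cb/t=o(h^2/V_b)$. For such $v$, (18) reads
$$V_b\,DQ(\chi)[v]=-L\langle T\chi,v\rangle+o(h^2). \tag{20}$$

Let $R(U)=Q(\chi+U)-Q(\chi)-DQ(\chi)[U]$, so that
$$\mathcal B^*(h)=\mathcal B(h)+DQ(\chi)[P_hU]+P_hR. \tag{21}$$
By (20), (13) and (6),
$$V_b\,DQ(\chi)[P_hU]=\frac Lt\sum(1-a_j)^2A_j+o(h^2).$$

Next, $\mathrm E_t\langle\zeta,U\rangle=O(h^2/b)=o(h)$, so (11) gives $P_h|\langle\zeta,U\rangle|=o(h)$. Apply (11) and the variance inequality to $\|(1-a)U\|$, and then use (6). This gives
$$P_h\langle TU,U\rangle=\mathrm E_t\langle TU,U\rangle+o(h^2)=\frac1t\sum(1-a_j)^2A_j(2-A_j)+o(h^2).$$
Taylor's formula and (19) give $V_bP_hR=-\frac L2P_h\langle TU,U\rangle+o(h^2)$. Substituting in (21),
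$$\mathcal B^*(h)-\mathcal B(h)=\frac L{2tV_b}\sum(1-a_j)^2A_j^2+o\Big(\frac{h^2}{V_b}\Big)=\frac{L\kappa}t+o\Big(\frac{d(h)}{t\,d(b)}\Big).$$

It remains to describe $\kappa$. We have $A-a=(1-\theta/t)A(1-a)$ with $\theta/t\to0$, and
$$\big(\sqrt{d(h)}-\sqrt{d(b)}\big)^2\le\sum(A_j-a_j)^2\le d(h)-d(b).$$
The denominator of $\kappa$ lies between $d(b)$ and $3d(b)$. Hence $1+\kappa\asymp d(h)/d(b)$, and $\kappa\to0$ if and only if $d(h)/d(b)\to1$. Together with Proposition 1, this gives the expansion of $\mathcal B^*$.

Under (A5), the numerator of $\kappa$ is $d(h)+O(d(b))\sim d(h)$. By (16), $\kappa\sim\frac\alpha{\alpha+1}(t/\theta)^{1/\alpha}$, which is (2). ∎

### A.3. Proofs of Theorem 2 and Corollary 1

**Lemma 6.** *Let $h\to0$ and $k=nF(h)\to\infty$, and let $0\le\mathcal K\le1$. Suppose that, uniformly on $B(\chi,h)$, the gradient of $\bar r$ is bounded, $\bar r-r\to0$, and $\mathrm E\,\mathcal K(\|\mathcal X-x\|)/F(h)\to\infty$. Put $\delta_n=\sqrt k(\mathcal B^*(h)-\mathcal B(h))/\sigma$. With $\Phi$ the standard normal distribution function and $z=\Phi^{-1}(1-\gamma/2)$,*
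$$\Delta_n=2\Phi(|\delta_n|/2)-1+o_P(1),\qquad\Pr(r(\chi)\in I_n(h))=\Phi(\delta_n+z)-\Phi(\delta_n-z)+o(1).$$

*Proof.* The number of curves in the ball is $k(1+o_P(1))$. Given their indices, the corresponding pairs are i.i.d. The average of $r(\mathcal X_i)$ over the ball is $P_hr+O_P(h/\sqrt k)$, and similarly for $\bar r$. The central limit theorem gives
$$\sqrt k\,(\hat r_n(\chi,h)-r(\chi)-\mathcal B(h))\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).$$

Condition on $\mathcal X_i=x\in B(\chi,h)$, and let $n_x=(n-1)\mathrm E\,\mathcal K(\|\mathcal X-x\|)$. The sum $\sum_{l\ne i}\mathcal K(\|\mathcal X_l-x\|)(Y_l-\bar r(x))$ is centred, with variance at most $Cn_x$. The denominator of $\tilde r_n(x)$ is below $n_x/2$ with probability at most $4/n_x$. Since the responses are bounded, the conditional mean of $|\tilde r_n(x)-\bar r(x)|$ is $O(n_x^{-1/2})=o(k^{-1/2})$. The same bound holds at $\chi$.

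Therefore the bootstrap mean of $\hat r_n^*(\chi,h)-\tilde r_n(\chi)$ is $\mathcal B^*(h)+o_P(k^{-1/2})$. The residuals are bounded, and the average of their squares over the ball tends to $\sigma^2$ in probability. By the Berry–Esseen inequality, the bootstrap law is within $o_P(1)$ of $\mathcal N(\mathcal B^*(h),\sigma^2/k)$ in Kolmogorov distance. Both claims follow by comparing the two normal laws. ∎

For a compact pilot, Lemma 5 bounds the gradient of $\bar r$, and $|\bar r-r|\le Cb$. On $B(\chi,h)$ we have $\mathrm E\,\mathcal K(\|\mathcal X-x\|)\ge cF(b/4)\ge cF(2h)$. By (14), Lemma 6 applies. Proposition 1 and Theorem 1 give
$$\sigma\delta_n=\frac{\sqrt k}t\{L\kappa+o(1+\kappa)\}=\frac{\kappa\sqrt k}t(L+o(1))+o(1),$$
because either $\kappa\to\infty$ or $\sqrt k/t$ is bounded. This proves Theorem 2 and, with (2), part 1 of the corollary.

In part 2, consistency is equivalent to $\kappa\to0$, hence to $d(h_n)/d(b_n)\to1$. The function $F(h)/t(h)^2$ is increasing and is of order $1/n$ at $h_n$. By (14), $h_{n+1}\asymp h_n$. Monotonicity of $d$ and a diagonal argument then show that a suitable $b_n$ exists if and only if $d(2h)/d(h)\to1$. By Lemma 1, this is equivalent to slow variation of $N$.

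Finally, $N(\tau)=\tau^2\int(\tau+y)^{-2}\,dn_\Lambda(y)$, where $n_\Lambda(y)=\#\{j:\lambda_j\ge1/y\}$. Karamata's theorem for Stieltjes transforms [2, Theorem 1.7.4] states here that, for slowly varying $\ell$, $N\sim\ell$ if and only if $n_\Lambda\sim\ell$. ∎

### A.4. Proof of Theorem 3

Near its minimum, each criterion is flat to first order. To locate $k^*$ we need the increments of $\mathcal B^*$.

**Lemma 7.** *Under (A5) and the conditions of Theorem 1, uniformly for $s'=h'^2/2\in[s,s+1/t]$,*
$$V_b\{\mathcal B^*(h')-\mathcal B^*(h)\}=L\,\frac{\alpha-1}{\alpha+1}(s'-s)+o(1/t).$$

*Proof.* We treat the three terms of (21). Since $V_b/V_h\to0$, the increment of $\mathcal B$ is negligible by (12). By (13), (20), (6) and (16),
$$V_b\frac d{ds}DQ(\chi)[P_hU]=\frac L{V_h}\sum(1-a_j)^2A_j^2+o(1)\to\frac{2\alpha L}{\alpha+1}.$$
Write $V_bR=-LS+f$. Lemma 4 gives $P_{h'}S-P_hS=s'-s+o(1/t)$. It remains to prove that $P_{h'}f-P_hf=o(1/t)$.

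Let $v=A(U+\mathrm E_tU)/2$, so that $\|v\|\le2h$ when $\|U\|<h'$. On this ball, (19) gives
$$|f|+|Df[v]|\le o(h^2)+Ch\big(\|aU\|+|\langle\zeta,U\rangle|+|\langle\zeta,v\rangle|\big).$$
The functions $\|aU\|$, $\langle\zeta,U\rangle$ and $\langle\zeta,v\rangle$ are 1-Lipschitz, and their $\mathrm E_t$-means are $o(h)$. Indeed, $\mathrm E_t\|aU\|^2=O(d(b)/t)=o(h^2)$, and the other two means are $O(h^2/b)$. Put $f_0=f-P_hf$. By (11),
$$|f_0|\le Ch^2,\qquad P_{h'}f_0^2=o(h^4),\qquad P_{h'}|Df[v]|=o(h^2). \tag{22}$$

For bounded Lipschitz $H$, integration by parts in each coordinate gives
$$\mathrm E_t[t(S-s)H]=\mathrm E_tDH[v]. \tag{23}$$
Let $\Xi=DS[v]=\langle U,v\rangle$. This quadratic polynomial has mean $V_h/t\asymp h^2$ and variance $O(h^2/t)$ under $\mathrm E_t$. Put $\Xi_0=V_h/(2t)$. By the fourth moment inequality, $\{\Xi<\Xi_0\}$ has tilted probability $O(d^{-2})$. On the ball, $|\Xi|+|D\Xi[v]|\le Ch^2$.

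Let $\Psi=\int_s^{s'}\psi_y\,dy$. This is a Lipschitz function of $S$, with derivative $\psi_s-\psi_{s'}$ and $0\le\Psi\le e\psi_{s'}/t$. Apply (23) to
$$H=\frac{f_0\Psi}{\max(\Xi,\Xi_0)},$$
extended by zero outside the ball. The term in which $\Psi$ is differentiated equals
$$\mathrm E_t[f_0(\psi_s-\psi_{s'})]+O(h^2d^{-2})=-(P_{h'}f-P_hf)\,\mathrm E_t\psi_{s'}+O(h^2d^{-2}).$$
Bound the other terms and divide by $\mathrm E_t\psi_{s'}\ge cd^{-1/2}$ to get
$$|P_{h'}f-P_hf|\le\frac C{th^2}P_{h'}\big[|Df[v]|+|f_0|(1+t|S-s|)\big]+Ch^2d^{-3/2}.$$
By Lemma 4, $t(S-s)$ has bounded second moment under $P_{h'}$. The right side is thus $o(1/t)$, by (22) and $h^2\asymp d/t$. ∎

*Step 1: the two bias functions.* By (17), $h^\circ\asymp(\log n)^{-(\alpha-1)/2}$, $t(h^\circ)\asymp(\log n)^\alpha$ and $d(h^\circ)\asymp\log n$. The variables $F(h_{(k)})$ are uniform order statistics, so $nF(h_{(k)})/k\to1$ in probability, uniformly over the candidates. With probability tending to one, all candidate radii lie in $[h^\circ,Ch^\circ]$.

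We treat both criteria together, with the following notation.

| Criterion $\mathcal C$ | $\beta_k$ | $\beta$ | $\rho$ |
|---|---|---|---|
| $MSE$ | $\mathcal B(h_{(k)})$ | $\mathcal B_n$ | $\alpha$ |
| $MSE^*$ | $\mathcal B^*(h_{(k)})$ | $\kappa_n\mathcal B_n$ | $\alpha-1$ |

Proposition 1 and Theorem 1 give, uniformly in $k$,
$$\beta_k\sim\beta\,(1-\log k/\log n)^{-\rho}. \tag{24}$$
Integrate (12) for $\mathcal B$, and sum Lemma 7 over steps of length of order $1/t$ for $\mathcal B^*$. Convert increments of $s$ into increments of $\log F$ by (12). With (16) and (17), this gives
$$\beta_{k'}-\beta_k=\frac{\rho\beta}{\log n}\Big\{\log\frac{k'}k+o_P\Big(1+\Big|\log\frac{k'}k\Big|\Big)\Big\}, \tag{25}$$
uniformly on any range of candidates where $\log k$ and $\log k'$ are $o(\log n)$.

Let $\tilde k$ be the integer part of $\sigma^2\log n/(2\rho\beta^2)$. We have $\beta\to0$ and $|\beta|\ge c(\log n)^{-\alpha}$. Hence $\tilde k$ is a candidate, and $\tilde k\le C(\log n)^{2\alpha+1}$.

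*Step 2: sampling errors.* Given $h_{(k)}=h$, the $k$ curves in the ball, taken in random order, are i.i.d. with law $P_h$. The functions $r$ and $\bar r$ have bounded Lipschitz constants on the ball, and extend to $\mathcal E$ with the same constants. Their oscillations on the ball are $O(h)$, and their variances are $O(t^{-1}\log d)$ by (11).

Apply Bernstein's inequality at level $2k^{-2}$ and sum over $k\ge\log n$. With probability tending to one, all the averages of $r$ and $\bar r$ are within
$$\pi_k=C\Big\{\Big(\frac{\log k\,\log\log n}{k(\log n)^\alpha}\Big)^{1/2}+\frac{h^\circ\log k}k\Big\}$$
of their conditional means. Here $\pi_k^2\log n\le C(\log n)^{1-\alpha}(\log k)^2/k$. Treating $k\le(\log n)^{4\alpha+2}$ and larger $k$ separately, we get, uniformly,
$$(\pi_k+n^{-1/3})^2\log n=o(1/k+1/\tilde k). \tag{26}$$

On $B(\chi,Ch^\circ)$ we have $\mathrm E\,\mathcal K(\|\mathcal X-x\|)\ge cF(b/4)=n^{-o(1)}$. Apply Hoeffding's inequality to the numerator and denominator of the pilot, conditionally on each $\mathcal X_i$, and take a union bound. With probability tending to one, $|\tilde r_n-\bar r|\le n^{-1/3}$ at $\chi$ and at all data curves in this ball. Hoeffding's inequality given the design then shows that the average of $\hat\varepsilon_i^2$ over the $k$ nearest curves tends to $\sigma^2$ in probability, uniformly in $k$.

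Each criterion is a squared mean plus a variance. Since $\beta^2/\log n\asymp1/\tilde k$, (24) and (26) give, uniformly,
$$\mathcal C(k)=\{\beta_k+O_P(\pi_k+n^{-1/3})\}^2+\frac{\sigma^2+o_P(1)}k=\beta_k^2+\frac{\sigma^2}k+o_P\Big(\frac1k+\frac1{\tilde k}\Big). \tag{27}$$

*Step 3: minimization.* Let $\hat k$ minimize $\mathcal C$. Since $\mathcal C(\hat k)\le\mathcal C(\tilde k)\sim\beta^2$, (24) forces $\log\hat k=o_P(\log n)$. Put $y=\hat k/\tilde k$. By (25) and (27),
$$0\ge\frac{\tilde k}{\sigma^2}\{\mathcal C(\hat k)-\mathcal C(\tilde k)\}=\log y+\frac1y-1+o_P\Big(1+|\log y|+\frac1y\Big).$$
Outside any neighbourhood of $1$, $\log y+1/y-1\ge c(1+|\log y|+1/y)$. Hence $\hat k\sim\tilde k$.

This gives the asymptotics of $k^{\rm opt}$, $h_{(k^{\rm opt})}$ and $k^*$. Substitution in (27) for $MSE$ gives the optimal risk and (3). The threshold follows from
$$\kappa_n^2/\log n\asymp(b^2/h^\circ)^{2/(\alpha-1)}.$$

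Given the design, the errors ordered by distance to $\chi$ are independent, centred and bounded. Over the candidates, their variances tend uniformly to $\sigma^2$. Since $k^*$ is equivalent to a nonrandom sequence, the central limit theorem and Kolmogorov's maximal inequality apply to the sum of the first $k^*$ errors. With (26), they give
$$\sqrt{k^*}\,\{\hat r_n(\chi,h_{(k^*)})-r(\chi)-\mathcal B(h_{(k^*)})\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2). \tag{28}$$
This implies (4). ∎

### A.5. Proof of Theorem 4

Write $\eta=\eta_n$ and $\tilde a=a(\eta)$. By conjugacy,
$$\bar r(x)=\mathrm E_{\eta,x}r(\mathcal X)=\int\varphi_{\tilde a\omega}(x)\exp\Big(-\frac{\langle\Lambda^2\tilde a\omega,\omega\rangle}{2\eta}\Big)d\nu .$$
Thus $\bar r$ satisfies (A2), with a moment bounded uniformly in $n$. Its gradient is bounded, and $\bar r-r=O(1/\eta)$ near $\chi$. Lemma 3 applies to $\bar r$, and its two limits hold with the same $L$ as $\eta,\tau\to\infty$, by dominated convergence. As in (12) and (15),
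$$\mathcal B^*(h)=\frac{L+o(1)}t,\qquad\frac{d\mathcal B^*}{ds}=\frac{L+o(1)}{V_h}. \tag{29}$$

We need a sharper comparison. For real $t$, $\operatorname{Re}q_\omega\le0$, so $|e^{q_\omega}-1-q_\omega|\le|q_\omega|^2/2$. Since $d\le Ct$, (15) gives
$$t\mathcal B(h)=-\int\varphi_\omega(\chi)\big\{i\langle A\omega,\chi\rangle+\tfrac12\langle A\Lambda^2\omega,\omega\rangle\big\}d\nu+O(1/d).$$
The same formula holds for $t\mathcal B^*(h)$, with $\tilde a\omega$ in place of $\omega$ and with the exponential factor above. Because $\|\Lambda(1-\tilde a)\|\le1/\eta$, all resulting changes in the integrand are $O((1+\|\omega\|)^4/\eta)$, except for the term
$$\langle A(1-\tilde a)\omega,\chi\rangle=\eta^{-1/2}\sum A_j\sqrt{\tilde a_j(1-\tilde a_j)}\;\omega_jz_j .$$
The weights in this sum tend to zero and are products of three monotone sequences in $[0,1]$. Summation by parts bounds the sum by $3\sup_l|\sum_{j\le l}\omega_jz_j|$. By (A4),
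$$t\{\mathcal B^*(h)-\mathcal B(h)\}=O(\eta^{-1/2}+1/d).$$
If $nF(h)\ge1$, then (14) gives $d\le C\log n=o(\eta)$. Consequently,
$$\mathcal B^*(h)-\mathcal B(h)=o\big(1/(t\sqrt d)\big). \tag{30}$$

*Part 1.* By Lemma 1, $m(\tau,\chi)\le C\tau^{-c}$ for some $c\in(0,1)$. Integrating (12), with $ds=-V\tau^{-2}d\tau$ and $V\le\tau m$, gives $-\log F(h)\le Ct^{1-c}$. Since $nF(h)\le Ct^3$, we obtain $\log n\le Ct^{1-c}$, and so $\eta=o(t)$. For $x\in B(\chi,h)$, (14) now yields
$$\frac{\mathrm E\,\mathcal K(\|\mathcal X-x\|)}{F(h)}\ge\frac{F(2h)}{F(h)}\,e^{-9\eta h^2/2}\to\infty .$$
Lemma 6 applies, and $\delta_n\to0$ by (30).

*Part 2.* Put $h'=h^\circ\log\log n$. On $B(\chi,Ch^\circ)$,
$$\mathrm E\,\mathcal K(\|\mathcal X-x\|)\ge F(h')e^{-2\eta h'^2}=n^{-o(1)},$$
so Step 2 of Section A.4 applies to this pilot. By (29), formulas (24) and (25) hold for $MSE^*$ with $(\beta,\rho)=(\mathcal B_n,\alpha)$. Step 3 then gives $k^*\sim k^{\rm opt}$, $MSE(k^*)\sim MSE(k^{\rm opt})$ and (28).

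By Step 2 and the Berry–Esseen inequality, the bootstrap law at $h_{(k^*)}$ is within $o_P(1)$ of $\mathcal N(\mathcal B^*(h_{(k^*)}),\sigma^2/k^*)$. At this radius $k^*\asymp t^2d$ with probability tending to one, so (30) gives $\sqrt{k^*}(\mathcal B^*-\mathcal B)(h_{(k^*)})\to0$ in probability. The coverage statement follows from (28). ∎

## References

[1] J.-M. Azaïs, J.-C. Fort, Remark on the finite-dimensional character of certain results of functional statistics, *C. R. Math.* 351 (2013) 139–141.

[2] N.H. Bingham, C.M. Goldie, J.L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[3] V.I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[4] G. Chagny, A. Roche, Adaptive estimation in the functional nonparametric regression model, *J. Multivariate Anal.* 146 (2016) 105–118.

[5] S. Dereich, Small ball probabilities around random centers of Gaussian measures and applications to quantization, *J. Theoret. Probab.* 16 (2003) 427–449.

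[6] F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.* 49 (2007) 267–286.

[7] F. Ferraty, I. Van Keilegom, P. Vieu, On the validity of the bootstrap in non-parametric functional regression, *Scand. J. Statist.* 37 (2010) 286–306.

[8] F. Ferraty, P. Vieu, *Nonparametric Functional Data Analysis*, Springer, 2006.

[9] W. Härdle, J.S. Marron, Bootstrap simultaneous error bars for nonparametric regression, *Ann. Statist.* 19 (1991) 778–796.

[10] J.T.N. Krebs, The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions, arXiv:1806.10196 (2018).

[11] M.A. Lifshits, On the lower tail probabilities of some random series, *Ann. Probab.* 25 (1997) 424–442.

[12] A. Mas, Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data, arXiv:0901.0264 (2009).

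[13] M. Radovanović, A. Nanopoulos, M. Ivanović, Hubs in space: popular nearest neighbors in high-dimensional data, *J. Mach. Learn. Res.* 11 (2010) 2487–2531.

[14] L.V. Rozovskii, On Gaussian measure of balls in a Hilbert space, *Theory Probab. Appl.* 53 (2009) 357–364.

[15] Y. Slaoui, Wild bootstrap bandwidth selection of recursive nonparametric relative regression for independent functional data, *J. Multivariate Anal.* 173 (2019) 494–511.

[16] Z. Zhong, Y. Korolev, M. Thorpe, Large data limits of Laplace learning for Gaussian measure data in infinite dimensions, arXiv:2601.14515 (2026).
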